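# A short proof of wild bootstrap validity for local projections in nonexplosive SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gafarov, Karamysheva, Polbin, and Skrobotov (2024) show that a dependent wild bootstrap consistently estimates the joint distribution of local projection estimators in VARs with arbitrary unit roots, cointegration, polynomial trends, and conditional heteroscedasticity. We prove their theorem without unit root asymptotics. A bounded filter maps the regressors into a space with an explicit, well-conditioned basis. This yields one inequality for the least squares projection matrix, and that inequality controls every remainder term. The only limit theorems used are the ergodic theorem and the central limit theorem for stationary mixing sequences. The same proof covers roots that drift with the sample size.

**Keywords:** SVAR, local projections, dependent wild bootstrap, unit roots, orthonormal rational functions.

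## 1 Introduction

Local projection (LP) estimators of impulse responses (Jordà, 2005) remain asymptotically normal for persistent data when the regression includes enough lags. Partialling out the lags turns the regressor of interest into an estimate of the stationary innovation (Montiel Olea and Plagborg-Møller, 2021). Gafarov, Karamysheva, Polbin, and Skrobotov (2024), henceforth GKPS, extend this principle to joint inference in any nonexplosive VAR. Their main result is the validity of a dependent wild bootstrap (DWB; Shao, 2010) for the LP coefficients, the innovation covariance matrix, and the moments of a volatility-based instrument. It rests on a joint central limit theorem (CLT) and on the consistency of a heteroscedasticity and autocorrelation consistent (HAC) estimator.

The difficulty is to show that estimating the innovations has no first-order effect. GKPS put the VAR in Jordan form, assign a rate to each stochastic and deterministic trend, and obtain weak limits of the rescaled sample moments. To do so, they rework the theory of Chan and Wei (1988), Sims, Stock, and Watson (1990), and Tsay and Tiao (1990), using the functional CLT and stochastic integral limits of de Jong and Davidson (2000).

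We keep their reduction to stationary scores and replace this machinery by a second moment calculation. The estimators depend on the controls only through the projection onto their span. Bounding that projection requires no Jordan form, rate matrix, or Brownian limit, and no distinction between stable, real unit, and complex unit roots.

*Damping the roots.* Let $q(L)$ be the scalar polynomial that reduces every control to a finite moving average. For $\rho<1$, the filter $q(L)/q(\rho L)$ is bounded uniformly in $\rho$. It maps each control to a stationary series plus an element of a nonrandom space of fixed dimension. The resulting space has a basis whose Gram matrix concentrates by Chebyshev's inequality.

*Scope.* We prove Theorems 3–5 of GKPS for the same models, estimators, and bandwidths. Our statements make explicit three conditions on which the original argument also relies: the bandwidth diverges, the limiting variances are positive, and the instrument score has slightly more than two moments. The moment condition is weaker than those used in the original proof. Section 4 shows that the theorem is false if the variance condition or the moment condition is dropped.

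Several ingredients are borrowed. The polynomial $q$ gives the final equations of Zellner and Palm (1974), and Simchowitz, Boczar, and Recht (2019) use related prefiltering for marginally stable systems. For a single unit root, our filter is the IVX filter of Phillips and Magdalinos (2009). They use it to build an instrument, whereas here it appears only in the proof. The basis is the classical Takenaka–Malmquist system (see Ninness and Gustafsson, 1997).

Other approaches do not directly give the GKPS theorem. Self-normalized martingale bounds (Lai and Wei, 1982; Abbasi-Yadkori, Pál, and Szepesvári, 2011) also avoid unit root limits. However, they lose a logarithm, restrict conditional moments, and do not cover the instrument term, which need not be a martingale. The uniform LP theory of Montiel Olea and Plagborg-Møller (2021) and Guo, Wang, and Xu (2026) allows one real persistent root per variable and imposes a nondegeneracy condition on the rescaled regressors. Xu (2026) treats growing horizons and lag orders, which we do not consider. Holberg and Ditlevsen (2023) obtain uniform limits for conditionally homoscedastic VARs without seasonal roots or higher-order integration.

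Section 2 gives the model and the projection bounds. Section 3 states the inference results, Section 4 examines their conditions, and Section 5 concludes. The proofs and one auxiliary lemma on stationary sequences are in the Appendix.

## 2 The nonexplosive SVAR model

### 2.1 Innovations, instrument, and roots

We observe $n$-vectors $y_0,\dots,y_T$ and a scalar instrument $Z_t$. For $t\ge p$,

$$
A(L)y_t=V\mu_t+\eta_t,\qquad A(z)=I_n-A_1z-\dots-A_pz^p,\qquad \mu_t=(1,t,\dots,t^k)'. \tag{1}
$$

The initial values are unrestricted. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm, and $^*$ for the conjugate transpose. The first two assumptions are those of GKPS.

**Assumption 1.** For some $\epsilon>0$, with $m\triangleq3(1+\epsilon)/\epsilon$:

1. $\mathbb E[\eta_t\mid\eta_{t-1},\eta_{t-2},\dots]=0$.
2. $(\eta_t,Z_t)_{t\in\mathbb Z}$ is stationary and strongly mixing, with $\alpha(j)=O(j^{-m})$.
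3. $\mathbb E\|\eta_t\|^{8+2\epsilon}+\mathbb E|Z_t|^{4+\epsilon}<\infty$.
4. $\Sigma\triangleq\mathbb E\eta_t\eta_t'$ is nonsingular.
5. $\mathbb EZ_t\eta_t=0$, and $\mathbb EZ_t\eta_t\eta_{t-\ell}'=0$ for $\ell\ge1$.

**Assumption 2.** $\det A(z)$ has no zeros in $|z|<1$.

**Assumption 3.** $\mathbb E\|Z_t\eta_t\eta_{1t}\|^r<\infty$ for some $r>2m/(m-1)=2+2\epsilon/(3+2\epsilon)$.

GKPS use $2+\epsilon$ moments of the score in proving their CLT and $4+\epsilon$ in proving HAC consistency. Either implies Assumption 3. By Hölder's inequality, Assumption 1 itself supplies $2+\epsilon/2$ moments, so **Assumption 3 is automatic when $\epsilon>1/2$**. For $\epsilon\le1/2$, Example 2 shows that Assumptions 1 and 2 alone do not suffice. Assumption 3 also holds for every $\epsilon$ if the instrument is bounded or absent.

Of Assumption 1.3, our proofs use only eight moments of $\eta_t$ and four of $Z_t$. They therefore also apply if items 2 and 3 hold with different values of $\epsilon$.

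### 2.2 Local projections and the span of the controls

The impulse responses are $C_0=I_n$ and $C_h=\sum_{\ell=1}^{\min(h,p)}A_\ell C_{h-\ell}$. For fixed $H$, the parameter of interest is

$$
\theta\triangleq\operatorname{vec}(C_1',\dots,C_H',\Sigma,\beta_Z),\qquad \beta_Z\triangleq\operatorname{Cov}(\eta_t\eta_{1t},Z_t).
$$

The controls are $x_t=(\mu_t',y_{t-1}',\dots,y_{t-p}')'$. Let $\widehat C_h$ be the coefficient on $y_t$ in the regression of $y_{t+h}$ on $(y_t,x_t)$ over $p\le t\le T-h$. Let $\hat\eta_t$ be the residual from regressing $y_t$ on $x_t$ over $p\le t\le T$. With bars denoting sample means, the other components of $\hat\theta$ are

$$
\hat\Sigma=\frac1{T-p}\sum_{t=p}^T\hat\eta_t\hat\eta_t',\qquad
\hat\beta_Z=\frac1{T-p}\sum_{t=p}^T(\hat\eta_t\hat\eta_{1t}-\overline{\hat\eta_t\hat\eta_{1t}})(Z_t-\bar Z).
$$

Put $N=T-p+1$ and identify a scalar series $u_t$ with the vector $u=(u_p,\dots,u_T)'$. Let $\mathcal X\subset\mathbb R^N$ be the span of the components of $x_t$, and let $\Pi$ be the orthogonal projection onto $\mathcal X$. The next theorem contains everything we need to know about the nonstationary data.

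**Theorem 1.** *Under Assumptions 1 and 2, the following bounds hold uniformly in $V$, $A_1,\dots,A_p$, and the initial values.*

*(a) If $u_t=\eta_{i,t+h}$ with $h\ge0$, then $\|\Pi u\|=O_p(1)$.*

*(b) If $u_t=(Z_t-\mathbb EZ_t)\eta_{it}$, then $\|\Pi u\|=o_p(\sqrt T)$.*

*(c) If $w_t$ are random variables with $\sup_t\|w_t\|_{8/3}\le1$, then $\sum_tw_t^2\,\Pi_{tt}=O_p(1)$.*

*Proof.* See Appendix A.1.

## 3 HAC and bootstrap inference

### 3.1 Normal approximation and HAC estimation

The score $\xi_t$ stacks the vectorizations of

$$
\Sigma^{-1}\sum_{s=0}^{h-1}\eta_t\eta_{t+h-s}'C_s'\quad(1\le h\le H),\qquad
\eta_t\eta_t'-\Sigma,\qquad
(\eta_t\eta_{1t}-\mathbb E\eta_t\eta_{1t})(Z_t-\mathbb EZ_t)-\beta_Z .
$$

The feasible score $\hat\xi_t$, $p\le t\le T-H$, replaces innovations by residuals, parameters by estimates, and expectations by sample means. In its first $H$ blocks, each $\hat\eta_t\hat\eta_{t+h-s}'$ is centered at its sample mean. Let $\Omega\triangleq\sum_{\ell\in\mathbb Z}\mathbb E\xi_t\xi_{t+\ell}'$.

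Because $\theta$ lists the off-diagonal entries of $\Sigma$ twice, all estimators and scores lie in the subspace $\mathcal V$ of vectors with a symmetric $\Sigma$ block. We call $\Omega$ *nondegenerate* if it is positive definite on $\mathcal V$. To cover degenerate cases too, let $\mathcal A$ be any set of unit vectors on which $a'\Omega a$ is bounded away from zero.

**Theorem 2** (GKPS, Theorem 3). *Under Assumptions 1 and 2,*

$$
\sqrt T(\hat\theta-\theta)=T^{-1/2}\sum_{t=p}^T\xi_t+o_p(1). \tag{2}
$$

*If Assumption 3 also holds, the series for $\Omega$ converges absolutely, $\sqrt T(\hat\theta-\theta)\rightsquigarrow N(0,\Omega)$, and*

$$
\sup_{x\in\mathbb R,\ a\in\mathcal A}\Big|P\big(\sqrt Ta'(\hat\theta-\theta)<x\big)-\Phi\big(x/\sqrt{a'\Omega a}\big)\Big|\to0. \tag{3}
$$

*For nondegenerate $\Omega$, the supremum may be taken over all $a$ with $a'\Omega a>0$.*

*Proof.* See Appendix A.2.

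Let $K$ be any bounded even function that is continuous at zero with $K(0)=1$, and set

$$
\widehat\Omega_T=\sum_{|\ell|\le B_T}K(\ell/B_T)\,\overline{\hat\xi_t\hat\xi_{t+\ell}'}.
$$

**Theorem 3** (GKPS, Theorem 4). *Under Assumptions 1–3, if $B_T\to\infty$ and $B_T^2/T\to0$, then $\widehat\Omega_T\overset p\to\Omega$.*

*Proof.* See Appendix A.3.

### 3.2 Validity of the dependent wild bootstrap

**Algorithm 1** (the DWB of GKPS).

- Step 1. For an integer $B_T$, draw i.i.d. $\zeta_t\sim N(0,1/B_T)$, independently of the data.
- Step 2. Form $\nu_t=\zeta_t+\dots+\zeta_{t-B_T+1}$.
- Step 3. Return $\hat\theta^b=\hat\theta+(T-H-p)^{-1}\sum_{t=p}^{T-H}\hat\xi_t\nu_t$.

**Theorem 4** (GKPS, Theorem 5). *Under the conditions of Theorem 3,*

$$
\sup_{x\in\mathbb R,\ a\in\mathcal A}\Big|P\big(\sqrt Ta'(\hat\theta^b-\hat\theta)<x\mid\text{data}\big)-P\big(\sqrt Ta'(\hat\theta-\theta)<x\big)\Big|\overset p\to0.
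$$

*For nondegenerate $\Omega$, the supremum may be taken over all unit vectors $a$.*

*Proof.* See Appendix A.4.

The uniformity in Theorem 1 gives an extension that includes repeated and seasonal local-to-unity roots.

**Corollary 1.** *Fix the law of $(\eta_t,Z_t)$, and let $V$, $A_1,\dots,A_p$, and the initial values depend on $T$. Suppose that Assumption 2 holds for each $T$ and that $A_1,\dots,A_p$ converge. Then Theorems 2–4 remain true, with $\theta$ and $\xi_t$ evaluated at the current parameters and $\Omega$ at their limit.*

*Proof.* See Appendix A.5.

## 4 The role of the regularity conditions

Both examples take $n=p=1$, $k=0$, and $y_t=\eta_t$, so neither involves persistence.

**Example 1** (zero limiting variance). Let $\eta_t$ and $Z_t$ be independent sequences of i.i.d. symmetric signs. Then $(T-1)(\hat\Sigma-1)=1-\|\Pi\eta\|^2\rightsquigarrow1-\chi^2_2$, so $P(\hat\Sigma<\Sigma)\to e^{-1/2}>1/2$. The bootstrap error is a centered Gaussian variable, which is negative with probability at most $1/2$. Thus Theorem 4 cannot extend to all directions for every degenerate $\Omega$. ∎

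The second example uses an error-duration construction (Parke, 1999), in the spirit of the counterexamples to the mixing CLT in Doukhan, Massart, and Rio (1994).

**Example 2** (too few score moments). Fix $\epsilon\le1/2$. At each date $s$ an episode begins and lasts $\Lambda_s\ge1$ periods. The lengths are i.i.d. with $P(\Lambda_s=\ell)\propto\ell^{-m-2}$. Let $\varsigma_s$ and $\varepsilon_t$ be symmetric signs, independent of each other and of the lengths. Put $g(\ell)^4=\ell^{m-1}/\log(1+\ell)$ and

$$
X_t=\sum_{s:\,s\le t<s+\Lambda_s}g(\Lambda_s),\qquad
Z_t=\sum_{s:\,s\le t<s+\Lambda_s}\varsigma_s\,g(\Lambda_s),\qquad
\eta_t=\varepsilon_t\sqrt{X_t}.
$$

Assumptions 1.1, 1.4, and 1.5 are immediate. Deleting the episodes begun by date $0$ changes the process from date $j$ onward with probability at most $\sum_{i\ge j}P(\Lambda_0>i)=O(j^{-m})$. This gives Assumption 1.2. Since $|Z_t|\le X_t$ and $X_t$ is a sum of independent nonnegative terms, Assumption 1.3 follows from Rosenthal's inequality and

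$$
\mathbb E\Lambda_0g(\Lambda_0)^{4+\epsilon}\propto\sum_\ell\ell^{-2+(3+2\epsilon)/4}\,(\log(1+\ell))^{-1-\epsilon/4}<\infty .
$$

Here $\beta_Z=0$. Given the lengths, the score sum $\sum_t(X_t-\mathbb EX_t)Z_t$ is a linear combination of the signs $\varsigma_s$. An episode inside the sample with $g(\Lambda_s)\ge2\mathbb EX_t$ has coefficient at least $\Lambda_sg(\Lambda_s)^2/2$. But

$$
\mathbb E\Lambda_0^2g(\Lambda_0)^4\propto\sum_\ell\frac1{\ell\log(1+\ell)}=\infty.
$$

Apply the law of large numbers to episodes of bounded length, and then let the bound grow. The conditional variance of the score sum, divided by $T$, tends to infinity almost surely. By the Paley–Zygmund inequality, a linear combination of independent signs exceeds half its standard deviation in absolute value with probability at least $3/16$. Hence (2) gives constants $b_T\to\infty$ with

$$
\liminf_T P\big(\sqrt T|\hat\beta_Z-\beta_Z|>b_T\big)\ge3/16,
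$$

and there is no Gaussian limit.

The bootstrap variance is at most a constant times $B_TT^{-1}\sum_t\|\hat\xi_t\|^2$. This is $O_p(B_T)$ by (2) and (10) below, neither of which uses Assumption 3. So the DWB also fails whenever $B_T=o(b_T^2)$. ∎

## 5 Conclusion

Joint LP inference in a nonexplosive VAR requires only bounds on the projection onto the controls. Damping the characteristic roots provides those bounds for all root configurations at once. What remains of the GKPS theorem is then a statement about stationary scores.

# Appendix

## A Proofs of the theorems

Besides the ergodic theorem, which applies because mixing implies ergodicity, we use three classical facts.

- **Covariance inequality** (Davydov, 1968). If $X$ and $Y$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|\operatorname{Cov}(X,Y)|\le12\,\alpha^{1-2/r}\|X\|_r\|Y\|_r$ for $2<r\le\infty$.
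- **Moment inequality** (Burkholder, 1973, combined with Minkowski's inequality). For nonrandom $g_s$, the martingale differences $\eta_{is}$ satisfy $\|\sum_sg_s\eta_{is}\|_8\le c\,\|\eta_{i0}\|_8(\sum_s|g_s|^2)^{1/2}$.
- **Mixing CLT** (Ibragimov, 1962). Let $v_t$ be stationary with mean zero, $\|v_t\|_r<\infty$, and $\sum_j\alpha(j)^{1-2/r}<\infty$ for some $r>2$. Then $\sigma^2=\sum_\ell\mathbb Ev_0v_\ell$ converges absolutely and $T^{-1/2}\sum_{t=1}^Tv_t\rightsquigarrow N(0,\sigma^2)$.

Since $m>3$, the covariance inequality with $r=4$ shows that $Z_t$ and each series $\eta_t\eta_{t+j}'$ have absolutely summable autocovariances. Their sample means are therefore within $O_p(T^{-1/2})$ of their expectations. Adding a constant to $Z_t$ changes neither the assumptions nor the statistics, so we take $\mathbb EZ_t=0$.

### A.1 Proof of Theorem 1, projection bounds

In this proof, $c$ denotes constants that depend only on $n,p,k$, and the law of $(\eta_t,Z_t)$. Put $D=np+k+1$ and assume $N>D$. Choose $\rho\in(0,1)$ and let $\kappa=N(1-\rho)$.

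**Step 1. Damp the roots.** By Assumption 2,

$$
q(z)\triangleq(1-z)^{k+1}\det A(z)=\prod_{j=1}^D(1-\lambda_jz),\qquad|\lambda_j|\le1,
$$

where some $\lambda_j$ may be zero. Apply to (1) the operator $(1-L)^{k+1}\operatorname{adj}A(L)$, which has degree at most $D-p$. The trend vanishes, and $q(L)y_t=(1-L)^{k+1}\operatorname{adj}A(L)\eta_t$ for $t\ge D$. Also $q(L)\mu_t=0$. So for every $f\in\mathcal X$ there are polynomials $\psi_i$ of degree less than $D$ such that

$$
q(L)f_t=\sum_{i=1}^n\psi_i(L)\eta_{i,t-1},\qquad p+D\le t\le T. \tag{4}
$$

Let $S$ be the $N\times N$ lag matrix, so that $(Sf)_p=0$ and $(Sf)_t=f_{t-1}$ for $t>p$. Define

$$
G_j=(1-\rho)\sum_{s\ge1}\rho^{s-1}\lambda_j^sS^s,\qquad R=q(\rho S)^{-1}q(S)=\prod_{j=1}^D(I-G_j).
$$

The last equality holds because $(I-\rho\lambda_jS)^{-1}(I-\lambda_jS)=I-G_j$. Summing geometric series shows that $\|G_j\|\le1$ and that each row of $G_j$ has squared norm at most $1-\rho=\kappa/N$. With $f^{(j)}=\prod_{l<j}(I-G_l)f$, telescoping gives

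$$
f=Rf+\sum_{j=1}^DG_jf^{(j)},\qquad\|Rf\|,\ \|f^{(j)}\|\le2^D\|f\|. \tag{5}
$$

**Step 2. Choose a basis.** Put $\tau_j=\rho\lambda_j$ and

$$
\phi_j(z)=\frac{\sqrt{1-|\tau_j|^2}}{1-\tau_jz}\prod_{l<j}\frac{z-\bar\tau_l}{1-\tau_lz}=\sum_{s\ge0}\phi_{js}z^s,\qquad1\le j\le D.
$$

Each factor in the product has modulus one on the unit circle. Hence $\sum_s|\phi_{js}|^2=1$ by Parseval's identity, and

$$
\sup_{|z|=1}|\phi_j(z)|^2\le\frac2{1-\rho}. \tag{6}
$$

The $\phi_j$ are also orthogonal on the circle. For $j'>j$, cancel the common product over $l<j$. Taking the inner product with $(1-\tau_jz)^{-1}$ evaluates a function at $\bar\tau_j$, and what remains of $\phi_{j'}$ vanishes there. The $\phi_j$ lie in the $D$-dimensional space $\{\psi(z)/q(\rho z):\deg\psi<D\}$, so they form an orthonormal basis of it.

Let $\mathcal N$ be the set of $d\in\mathbb C^N$ with $q(\rho L)d_t=0$ for $t\ge p+D$. This is a nonrandom space of dimension $D$. Let $W$ be the matrix whose columns are an orthonormal basis of $\mathcal N$ and the $nD$ stationary series $N^{-1/2}\phi_j(L)\eta_{i,t-1}$.

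For $f\in\mathcal X$ we have $q(\rho S)Rf=q(S)f$. By (4), $Rf$ therefore differs from the series $\sum_i\psi_i(L)q(\rho L)^{-1}\eta_{i,t-1}$ by an element of $\mathcal N$. Thus **$R\mathcal X$ lies in the column space of $W$.**

**Step 3. The basis is well conditioned.** Write the random columns of $W$ as $M_j\eta_i$, where $\eta_i=(\eta_{is})_{s\in\mathbb Z}$ and $(M_j)_{ts}=N^{-1/2}\phi_{j,t-1-s}\mathbf 1\{s<t\}$. The matrix $M_j$ consists of $N$ rows of a convolution operator. Orthonormality and (6) give

$$
\operatorname{tr}(M_j^*M_l)=\mathbf 1\{j=l\},\qquad\|M_j\|^2\le2/\kappa.
$$

Since $\eta_t$ is white noise, $\mathbb EW^*W=\operatorname{diag}(I_D,I_D\otimes\Sigma)$.

Every entry of $W^*W$ has variance at most $c/\kappa$. For a unit vector $d\in\mathcal N$, this follows from $\mathbb E|d^*M_j\eta_i|^2=\Sigma_{ii}\|M_j^*d\|^2$. The other random entries have the form $\sum_{s,t}Q_{st}\eta_{is}\eta_{i't}$. Here $Q=M_j^*M_l$ has absolutely summable entries, and

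$$
\|Q\|_F^2\le\|M_j\|^2\|M_l\|_F^2\le2/\kappa.
$$

The terms with $s=t$ have total variance at most $c\sum_t|Q_{tt}|^2$, because $\eta_{it}\eta_{i't}$ has summable autocovariances. The terms with $s<t$ form a sum of martingale differences indexed by $t$. By the moment inequality, its variance is at most

$$
\sum_t\|\eta_{i't}\|_4^2\,\Big\|\sum_{s<t}Q_{st}\eta_{is}\Big\|_4^2\le c\|Q\|_F^2.
$$

The terms with $s>t$ are symmetric.

By Chebyshev's inequality, with probability at least $1-c/\kappa$ the smallest eigenvalue of $W^*W$ is at least half that of its expectation. On this event, (5) and Step 2 express every unit vector $f\in\mathcal X$ as $Wg+\sum_jG_jf^{(j)}$ with $\|g\|,\|f^{(j)}\|\le c$. Now $\|\Pi u\|$ is the supremum of $|u'f|$ over such $f$. Hence, with probability at least $1-c/\kappa$,

$$
\boxed{\ \|\Pi u\|^2\le c\Big(\|W^*u\|^2+\sum_{j=1}^D\|G_j^*u\|^2\Big)\quad\text{for all }u\in\mathbb R^N.\ } \tag{7}
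$$

**Step 4. Bound the right side of (7).** Let $W_t$ be row $t$ of $W$. The nonrandom columns have unit length, and each random entry has $L^8$ norm at most $cN^{-1/2}$ by the moment inequality. Hölder's inequality gives, for any random $w_t$,

$$
\mathbb E\sum_tw_t^2\|W_t\|^2\le c\sup_t\|w_t\|_{8/3}^2. \tag{8}
$$

*Parts (a) and (c).* Fix $\kappa\ge1$ and, for $N>\kappa$, set $\rho=1-\kappa/N$. In (a), $W_t$ depends only on innovations before date $t$, so the terms $W_t^*u_t$ are martingale differences. Therefore

$$
\mathbb E\|W^*u\|^2=\mathbb E\sum_tu_t^2\|W_t\|^2\le c,\qquad
\mathbb E\|G_j^*u\|^2=\Sigma_{ii}\|G_j\|_F^2\le c\kappa.
$$

For (c), apply (7) to the coordinate vectors to get $\Pi_{tt}\le c(\|W_t\|^2+\kappa/N)$ for all $t$, and use (8).

Thus, on the event where (7) holds, $\|\Pi u\|^2$ and $\sum_tw_t^2\Pi_{tt}$ are bounded by variables with mean at most $c\kappa$. Each exceeds $\kappa^2$ with probability at most $c/\kappa$. Since $\kappa$ is arbitrary, (a) and (c) follow.

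*Part (b).* Now fix $\rho$, so that (7) holds with probability tending to one. The series $u_t=Z_t\eta_{it}$ has mean zero and lies in $L^{8/3}$. Its autocovariances $\gamma(\ell)$ tend to zero by the covariance inequality. For a unit vector $d\in\mathcal N$, we get $\mathbb E|d^*u|^2\le\sum_{|\ell|<N}|\gamma(\ell)|=o(N)$. For a random column of $W$,

$$
N^{-1/2}\,\mathbb E|(M_j\eta_{i'})^*u|\le\sum_{s\ge0}|\phi_{js}|\ \mathbb E\Big|N^{-1}\sum_tu_t\eta_{i',t-1-s}\Big|\to0.
$$

Indeed, the expectations on the right are uniformly bounded, and each tends to zero by Assumption 1.5 and the ergodic theorem. Whatever the roots are, $|\phi_{js}|$ is dominated by the $s$th Taylor coefficient of $((1+z)/(1-\rho z))^D$, and these coefficients are summable. So $\|W^*u\|^2=o_p(N)$. Finally,

$$
N^{-1}\mathbb E\|G_j^*u\|^2\le(1-\rho)^2\sum_{s,s'\ge0}\rho^{s+s'}|\gamma(s-s')|\le(1-\rho)\sum_{\ell\in\mathbb Z}\rho^{|\ell|}|\gamma(\ell)|,
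$$

which tends to zero as $\rho\uparrow1$. Apply Markov's inequality in (7), let $N\to\infty$, and then let $\rho\uparrow1$.

None of these bounds depends on $V$, the $A_i$, or the initial values. ∎

### A.2 Proof of Theorem 2, joint normality

**Step 1. Linearize.** Iterating (1) shows that $y_{t+h}-C_hy_t$ is a linear function of $x_t$ plus $v_t=\sum_{s<h}C_s\eta_{t+h-s}$. Let $E$ and $U$ have rows $\eta_t'$ and $v_t'$ for $p\le t\le T-h$. The Frisch–Waugh–Lovell theorem and Theorem 1(a), both applied to this sample, give

$$
(\widehat C_h-C_h)'=\big(E'(I-\Pi)E\big)^{-1}E'(I-\Pi)U=\big(E'E+O_p(1)\big)^{-1}\big(E'U+O_p(1)\big).
$$

Since $E'E/T\overset p\to\Sigma$, the inverse exists with probability tending to one. Together with $E'U=O_p(\sqrt T)$, this proves (2) for $\widehat C_h$. Likewise $\sum_t\hat\eta_t\hat\eta_t'=\sum_t\eta_t\eta_t'+O_p(1)$, which proves (2) for $\hat\Sigma$.

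Let $\delta_t=\eta_t-\hat\eta_t$. Its $i$th component series is the projection of $(\eta_{it})$ onto $\mathcal X$, so $\|\delta_t\|^2\le\Pi_{tt}\sum_s\|\delta_s\|^2$. By Theorem 1(a) and (c),

$$
\sum_tw_t^2\|\delta_t\|^2=O_p(1)\quad\text{whenever }\sup_t\|w_t\|_{8/3}<\infty. \tag{9}
$$

Replacing the two sample means in $\hat\beta_Z$ by their limits changes it by $O_p(1/T)$. Replacing $\hat\eta_t$ by $\eta_t$ then changes the $i$th component of $(T-p)\hat\beta_Z$ by

$$
\sum_tZ_t\eta_{it}\delta_{1t}+\sum_tZ_t\eta_{1t}\delta_{it}-\sum_tZ_t\delta_{it}\delta_{1t}.
$$

The first two sums are $o_p(\sqrt T)$ by Theorem 1(b), because the component series of $\delta_t$ lie in $\mathcal X$ and have norm $O_p(1)$. The third is $O_p(1)$ by (9). This proves (2).

**Step 2. Apply the CLT.** Since $2m/(m-1)<3$, we may take $r\le3$ in Assumption 3. Then $\xi_t$ is stationary, has mean zero, and lies in $L^r$. Its mixing coefficients are $O(j^{-m})$, with $m(1-2/r)>1$. The mixing CLT and the Cramér–Wold device give the normal limit.

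If (3) failed, it would fail along a subsequence of directions $a_T\to a$ with $a'\Omega a>0$. This contradicts the theorems of Slutsky and Pólya. If $\Omega$ is nondegenerate, take $\mathcal A$ to be the unit sphere of $\mathcal V$. The supremum over $x$ is unchanged when $a$ is replaced by its normalized projection onto $\mathcal V$, which gives the last claim. ∎

### A.3 Proof of Theorem 3, HAC consistency

**Step 1. Compare the scores.** Let $\chi_t$ stack $1$, $Z_t$, $Z_t\eta_t\eta_{1t}$, and the entries of $\eta_t\eta_{t+j}'$ for $0\le j\le H$. Define $\hat\chi_t$ in the same way from the residuals. We have

$$
\eta_t\eta_{t+j}'-\hat\eta_t\hat\eta_{t+j}'=\delta_t\eta_{t+j}'+\eta_t\delta_{t+j}'-\delta_t\delta_{t+j}'.
$$

The variables $(1+|Z_t|)(1+\|\eta_s\|)$ are bounded in $L^{8/3}$, and $\max_t\|\delta_t\|=O_p(1)$. So (9) yields

$$
\sum_t\|\hat\chi_t-\chi_t\|^2=O_p(1). \tag{10}
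$$

In particular, the sample means used in $\hat\xi_t$ are within $O_p(T^{-1/2})$ of their limits.

Write $\xi_t=J\chi_t$ and $\hat\xi_t=\hat J\hat\chi_t$, where $\hat J$ is a smooth function of those sample means and of $\hat\theta$, and $J$ is its population value. By Theorem 2, $\hat J-J=O_p(T^{-1/2})$. Since $\sum_t\|\chi_t\|^2=O_p(T)$, we obtain

$$
\sum_t\|\hat\xi_t-\xi_t\|^2=O_p(1). \tag{11}
$$

**Step 2. Sum the autocovariances.** Let $\hat\Gamma_\ell=T^{-1}\sum_t\hat\xi_t\hat\xi_{t+\ell}'$, with both dates in $[p,T-H]$. Define $\Gamma_\ell$ in the same way from $\xi_t$. We show that

$$
\sum_{|\ell|\le B_T}\omega_{T\ell}\hat\Gamma_\ell\overset p\to\Omega \tag{12}
$$

for all uniformly bounded nonrandom weights that are even in $\ell$ and tend to one for each fixed $\ell$. The estimator $\widehat\Omega_T$ has this form.

By (11) and the Cauchy–Schwarz inequality, $\max_\ell\|\hat\Gamma_\ell-\Gamma_\ell\|=O_p(T^{-1/2})$. Replacing $\hat\Gamma_\ell$ by $\Gamma_\ell$ therefore costs $O_p(B_T/\sqrt T)=o_p(1)$.

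For each fixed $\ell$, the ergodic theorem gives $\Gamma_\ell\overset p\to\mathbb E\xi_0\xi_\ell'$. For each $a$, Lemma B.1 applied to $a'\xi_t$ gives a summable sequence $\pi_\ell$ such that

$$
\mathbb E\sum_{\ell_0<|\ell|\le B_T}|a'\Gamma_\ell a|\le c\,\frac{B_T}{\sqrt T}+2\sum_{\ell>\ell_0}\pi_\ell.
$$

Let $T\to\infty$ and then $\ell_0\to\infty$. The matrices in (12) are symmetric, so convergence of their quadratic forms proves (12). ∎

### A.4 Proof of Theorem 4, bootstrap validity

We have $\mathbb E\nu_t\nu_{t+\ell}=(1-|\ell|/B_T)_+$. Given the data, $\sqrt T(\hat\theta^b-\hat\theta)$ is therefore exactly $N(0,\widehat\Omega^b)$, where $\widehat\Omega^b$ is the left side of (12) with

$$
\omega_{T\ell}=\Big(\frac T{T-H-p}\Big)^2\Big(1-\frac{|\ell|}{B_T}\Big).
$$

Thus $a'\widehat\Omega^ba/a'\Omega a\overset p\to1$ uniformly on $\mathcal A$, and the claim follows from (3). For nondegenerate $\Omega$, project $a$ onto $\mathcal V$ as in A.2. If the projection is zero, both statistics vanish identically and the two probabilities coincide. ∎

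### A.5 Proof of Corollary 1, drifting parameters

Theorem 1 is uniform in the parameters. Elsewhere the parameters enter only through $C_1,\dots,C_H$, which converge. Hence (2) and (10) continue to hold, with $\xi_t=J_T(\chi_t-\mathbb E\chi_t)$ for a convergent sequence of matrices $J_T$. The process $\chi_t-\mathbb E\chi_t$ does not depend on $T$. Apply the mixing CLT, the ergodic theorem, and Lemma B.1 to this process and multiply by $J_T$. The rest of A.2–A.4 is unchanged. ∎

## B Auxiliary lemma

For the stationary part of the HAC argument, GKPS cite Andrews (1991), whose result requires fourth moments of the score. The following truncation bound needs only Assumption 3.

**Lemma B.1.** *Let $v_t$ be a stationary scalar sequence with mean zero and mixing coefficients $O(j^{-m})$, $m>3$. Suppose $\|v_t\|_r<\infty$ for some $r>2m/(m-1)$. Then there are a constant $c$ and a summable sequence $\pi_\ell$ such that, for all $N,\ell\ge1$,*

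$$
\mathbb E\Big|\sum_{t=1}^Nv_tv_{t+\ell}\Big|\le c\sqrt N+N\pi_\ell.
$$

*Proof.* Put $M=\ell^{(m-1)/4}$. Let $g_t$ be $v_t\mathbf 1\{|v_t|\le M\}$ minus its mean, and let $e_t=v_t-g_t$. Then $|g_t|\le2M$ and $\|e_t\|_1\le cM^{1-r}$, and both variables have $L^r$ norm at most $2\|v_t\|_r$.

Write $v_0v_\ell-g_0g_\ell=e_0v_\ell+g_0e_\ell$. Applying the covariance inequality to the pairs $(|e_0|,|v_\ell|)$, $(|g_0|,|e_\ell|)$, and $(g_0,g_\ell)$ gives

$$
\mathbb E|v_0v_\ell-g_0g_\ell|+|\mathbb Eg_0g_\ell|\le c\big(M^{1-r}+\ell^{-m(1-2/r)}\big)\triangleq\pi_\ell.
$$

This sequence is summable because $(m-1)(r-1)>m+1>4$ and $m(1-2/r)>1$.

It remains to show that $\operatorname{Var}(\sum_{t=1}^Ng_tg_{t+\ell})\le cN$. For $j\ge0$, the covariance inequality for bounded variables gives

$$
|\operatorname{Cov}(g_0g_\ell,\,g_jg_{j+\ell})|\le(\mathbb Eg_0g_j)^2+cM^4\max(j,\ell)^{-m}. \tag{13}
$$

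To see this when $j>2\ell$, use the gap between dates $\ell$ and $j$. When $j\le2\ell$, note that $(\mathbb Eg_0g_\ell)^2\le cM^4\ell^{-m}$, and split $\mathbb Eg_0g_jg_\ell g_{j+\ell}$ at a gap of length at least $\ell/2$. That gap lies between dates $j$ and $\ell$ if $j\le\ell/2$. Otherwise it follows date $0$, and $\mathbb Eg_0=0$.

The sum over $j$ of the first term in (13) is bounded uniformly in $M$, by the covariance inequality in $L^r$. The sum of the second is at most $cM^4\ell^{1-m}=c$. ∎
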